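# Self-Tuning Momentum for Tracking a Moving Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner receives one gradient per round from a smooth, strongly convex loss that changes over time, and tries to stay close to the current minimizer. Momentum shortens the lag behind the minimizer but amplifies changes in the loss, so its best setting depends on drift rates that the learner does not know. We show that this ignorance costs only an absolute constant. We give one algorithm, with no drift parameter and a constant number of stored vectors, whose error is
$$O\big(\min\{\kappa\Delta,\ \sqrt\kappa\,\Delta^{2/3}(\delta/\mu)^{1/3}\}\big)$$
plus a geometrically decaying transient. Here $\kappa$ is the condition number and $\mu$ is the strong convexity constant. The bound holds on every time interval where the minimizer moves by at most $\Delta$ per round and the gradient changes by at most $\delta$. No deterministic algorithm does better, even if it is told $\Delta$ and $\delta$. The same algorithm handles abrupt changes and drifting curvature. With stochastic gradients, a variant adapts at a logarithmic cost.

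## 1 Introduction

Learning from a changing data distribution leads to a sequence of problems
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f_t(x),\qquad t=0,1,2,\dots$$
In round $t$ the learner plays a point $x_t$ and observes $g_t=\nabla f_t(x_t)$, possibly with noise. It cannot query $f_t$ again. Its *tracking error* is $\|x_t-x_t^*\|$, where $x_t^*$ minimizes $f_t$. The two usual measures of change are the minimizer drift and the gradient drift,
$$\Delta_t=\|x_{t+1}^*-x_t^*\|,\qquad \delta_t=\sup_x\|\nabla f_{t+1}(x)-\nabla f_t(x)\|.$$

Suppose the losses have condition number $\kappa$ and $\Delta_t\le\Delta$. Gradient descent then has tracking error of order $\kappa\Delta$, and its step size does not depend on $\Delta$ [9]. Momentum reduces the error to $\sqrt\kappa\,\Delta$ on a translating quadratic, but the heavy ball method can diverge when the curvature changes [9]. Existing general bounds for momentum under drift are no better than those for plain gradient steps [15].

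A learner who wants to benefit from momentum must therefore decide how much to use. This choice balances two unknown errors: the lag caused by $\Delta_t$ and the disturbance caused by $\delta_t$. Neither drift is observed, since the minimizer is hidden and each loss is seen at only one point. Trying a bad setting is also costly, because every query counts toward the error.

We show that the choice can be made online, with no loss in the order of the error.

### 1.1 Contributions and outline

Let $\mu$ be the strong convexity constant. Since $\mu\Delta_t\le\delta_t$ always holds, we consider $0<\mu\Delta\le\delta\le\infty$ and define
$$\mathcal E(\Delta,\delta)=\min\Big\{\kappa\Delta,\ \sqrt\kappa\,\Delta^{2/3}(\delta/\mu)^{1/3}\Big\}.$$

- In Section 3, we give an algorithm that needs only the smoothness and strong convexity constants. It satisfies an error bound with time constant $T$ simultaneously for all $T\in[\sqrt\kappa,\kappa]$ and on all time intervals. The bound covers every point played and has no logarithmic factors.
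- In Section 4, we show that the resulting error $O(\mathcal E(\Delta,\delta))$ cannot be improved by a deterministic algorithm that knows the drift.
- In Section 5, we treat stochastic gradients, with both drift rates still unknown.
- In Section 6, we derive guarantees for uneven drift, changing curvature and abrupt changes, all for the algorithm of Section 3.

Proofs are in the appendices. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

## 2 Related work

**Tracking error.** Madden, Becker and Dall'Anese [9] determine the tracking error of gradient descent and prove a lower bound of order $\sqrt\kappa\Delta$ for first-order methods. They attain it with a method that queries an old loss for about $\sqrt\kappa$ rounds, which our model does not allow. Cutler, Drusvyatskiy and Harchaoui [4] show that SGD with noise level $\sigma$ has error $O(\kappa\Delta+(\sigma^2\Delta/\mu^2)^{1/3})$ when its step size is tuned to $\Delta$. Sahu, Hogan and Wells [15] analyze constant momentum with a small step size and find no gain over SGD. Acceleration over changing communication networks is studied in [5, 14].

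**Adaptation to unknown drift.** Dynamic regret bounds in terms of path length go back to [10, 17] for strongly convex losses. Aggregation of experts adapts to an unknown path length or gradient variation [2, 18]. These results do not give an accelerated dependence on $\kappa$ from one gradient per round. Adaptive restart [13] tunes momentum for a fixed objective. We know of no earlier method that improves on the order $\kappa\Delta$ without being given the drift.

**Techniques.** Our outer step is a hybrid proximal extragradient step in the sense of Solodov and Svaiter [16], checked by an accuracy certificate of the kind studied in [11]. The inner loop is Nesterov's method [12] with geometrically decreasing regularization, as in [1]. Using the distance traveled in place of the distance to the solution is the idea behind DoG [7]. The selection rule of Section 5 is that of Goldenshluger and Lepski [6]. The lower bound uses chain quadratics and a resisting oracle [3, 8, 12].

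## 3 Adaptive tracking with exact gradients

**Assumption 1.** Each $f_t:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

The algorithm keeps an anchor $z$ and explores around it in *stages* of increasing momentum. Let $J=\lfloor\log_4\kappa\rfloor$. For $1\le j\le J$, put
$$\lambda_j=L/4^j,\qquad \theta_j=2^{-j-1}.$$
Stage $j$ takes the point $y$ left by the previous stage and sets $v=y$. With $\lambda=\lambda_j$ and $\theta=\theta_j$, it then performs $19/\theta$ rounds of
$$
\begin{aligned}
&x=\frac{y+\theta v}{1+\theta},\qquad \text{play } x \text{ and observe } g,\qquad r=g+\lambda(x-z),\\
&y^+=x-\frac{r}{4L},\qquad v^+=(1-\theta)v+\theta x-\frac\theta\lambda\, r .
\end{aligned}\tag{1}
$$
This is Nesterov's method with momentum $(1-\theta)/(1+\theta)$ and weight decay toward $z$. Let $I$ be the last $1/\theta$ rounds of the stage. The stage reports
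$$
\begin{aligned}
\bar g_j&=\theta\sum_{t\in I}g_t,\\
S_j&=\max_{t\in I}\ \max\Big\{\|x_t-z\|,\ \frac\theta\lambda\Big\|\sum_{i\in I,\ i\le t}g_i\Big\|\Big\},\\
Z_j&=\theta\sum_{t\in I}\langle g_t,x_t-z\rangle+\frac\lambda2S_j^2 .
\end{aligned}\tag{2}
$$
The statistic $Z_j$ bounds the harm of taking a long step along $-\bar g_j$. It is nonpositive if the loss has not changed.

**Algorithm 1.** Start with $z=x_0$, a buffer $b=0$ and a tolerance $R=0$. Repeat the following *cycle*.

1. Play $z$ and observe $g$. Set $y=z$, $\lambda_0=L$, $\bar g_0=g$, $S_0=\|g\|/L$ and $Z_0=0$. This is stage $0$, and it is always accepted.
2. Run stages $j=1,\dots,J$ until one is rejected. Stage $j$ is rejected if it is about to play a point with $\|x-z\|>20S_{j-1}+R$, or if it ends with $Z_j>\mu R^2/8$.
3. Let $j$ be the last accepted stage and let $a=\mu/(64\lambda_j)$. Update
$$
z^+=z-\frac{\bar g_j}{16\lambda_j},\qquad b^+=(1-a)b+z^+-z,\qquad R^+=\max\Big\{(1-a)R,\ \frac{\|b^+\|}6,\ \frac{S_j}{32}\Big\}.\tag{3}
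$$

The guarantee uses a weaker notion of gradient drift, which can stay finite when the curvature changes:
$$\delta_t(\gamma)=\sup_x\big\{\|\nabla f_{t+1}(x)-\nabla f_t(x)\|-\gamma\|x-x_t^*\|\big\}\in[0,\delta_t].$$
We also write $\gamma_T=\mu T^2/\kappa^{3/2}$.

**Theorem 1.** *Under Assumption 1, there are numbers $\Phi_t$ with $\Phi_0=2\|x_0-x_0^*\|$ such that Algorithm 1 satisfies $\|x_t-x_t^*\|\le C\Phi_t$ in every round, and the following holds. Let $T\in[\sqrt\kappa,\kappa]$, and let $\mathcal J$ be any set of rounds that are pairwise at least $\kappa/T$ apart. Put*
$$e_i=\Delta_i\ \text{ for } i\in\mathcal J,\qquad e_i=\Delta_i+\frac{\delta_i(\gamma_T)}{T\gamma_T}\ \text{ for } i\notin\mathcal J .$$
*Then for all $t'\le t$,*
$$\Phi_t\le C e^{-c(t-t')/T}\,\Phi_{t'}+C\sum_{i=t'}^{t-1}e^{-c(t-i)/T}e_i .\tag{4}$$

The algorithm does not use $T$, $\mathcal J$ or $t'$, so they may be chosen in hindsight for each $t$. With $T=\kappa$, the set $\mathcal J$ may contain every round. This recovers the guarantee of gradient descent with no assumption on the gradient drift. With $T=\sqrt\kappa$ and a fixed loss, (4) is the accelerated linear rate.

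Between these extremes, drift rates $\Delta$ and $\delta$ give a steady error of order
$$T\Delta+\frac{\kappa^{3/2}\delta}{\mu T^2}.\tag{5}$$
The two terms are equal at $T=\sqrt\kappa\,(\delta/\mu\Delta)^{1/3}$. Using this value, or $T=\kappa$ if that is smaller, gives $\mathcal E(\Delta,\delta)$.

The main difficulty lies in the tolerance. Ideally $R$ would be comparable to $\|z-x_t^*\|$, but the buffer $b$ may underestimate this distance badly. Roughly, the speed of the method is proportional to $\sqrt R$, and $R$ grows with the progress made. A solution of $\dot R\propto\sqrt R$ reaches a given level in a time that stays bounded as its initial value tends to zero. Lemma 5 makes this precise, and it is why no logarithm appears in (4).

## 4 Optimality

**Theorem 2.** *Let $\kappa\ge1$ and $0<\mu\Delta\le\delta\le\infty$. There are a dimension $n$ and a round $K$ with the following property. For every deterministic algorithm, some sequence satisfying Assumption 1, with $x_0^*=0$, $\Delta_t\le\Delta$ and $\delta_t\le\delta$, forces*
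$$\|x_K-x_K^*\|\ge c\,\mathcal E(\Delta,\delta).$$
*This holds even if the algorithm knows $\Delta$, $\delta$ and $x_0^*$, and may report an estimate different from its query.*

Started at $x_0^*$, Algorithm 1 has error at most $C\mathcal E(\Delta,\delta)$ in every round of every such sequence. It is therefore minimax optimal among deterministic algorithms, up to an absolute constant and in the dimension-free sense, on all these classes at once.

## 5 Stochastic gradients

**Assumption 2.** The losses are fixed in advance and $g_t=\nabla f_t(x_t)+\xi_t$. Conditionally on the past, $\mathbb E\,e^{\|\xi_t\|^2/\sigma^2}\le e$, and $\mathbb E\,e^{\langle u,\xi_t\rangle}\le e^{\sigma^2\|u\|^2}$ for every $u$.

Rejecting a stage on the basis of noisy gradients would bias the step. We therefore run several fixed momentum levels and use $Z_j$ only to compare them.

Fix a horizon $K\ge2$ and a failure probability $q\in(0,1)$, and put $\ell=\log(4K/q)$. For $j\le-1$, let stage $j$ be a single round played at $z$, with
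$$\lambda_j=L/4^j,\quad \theta_j=1,\quad \bar g_j=g,\quad S_j=\|g\|/\lambda_j,\quad Z_j=2\sigma^2\ell/\lambda_j .$$

**Algorithm 2.** Keep one run for each nonzero $j$ with $-\lceil\log_4K\rceil\le j\le J$. The $M=O(\log(\kappa K))$ runs start at $x_0$ and take rounds in turn.

A cycle of run $j\ge1$ performs stages $1,\dots,j$ from $y=z$, with no rejections. A cycle of run $j\le-1$ performs stage $j$. In both cases the cycle ends with $z^+=z-\bar g_j/(16\lambda_j)$.

Put $a=\mu/(64\lambda_j)$. After $k$ cycles with statistics $Z^{(0)},\dots,Z^{(k-1)}$ from stage $j$, run $j$ has an anchor $z^{(j)}$ and a radius $\varepsilon_j$ given by
$$\varepsilon_j^2=\frac{8a}\mu\Big(\sum_{h<k}(1-a/2)^{k-1-h}\,(Z^{(h)})_+ +\frac{4\theta_j\sigma^2\ell}\mu\Big).$$
Let $T_j=\kappa/2^j$ for $j\ge1$ and $T_j=\kappa/4^j$ for $j\le-1$. In round $t$, report the anchor $\hat x_t$ of the run that minimizes $\varepsilon_j+G_j$, where
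$$G_j=\max_{i:\ T_i\le T_j}\big(\|z^{(i)}-z^{(j)}\|-\varepsilon_i-\varepsilon_j\big)_+ .$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, with $\Delta_t\le\Delta$ and $\delta_t\le\delta$. With probability at least $1-q$, for all $t\le K$ and all $T\in[\sqrt\kappa,\kappa K]$,*
$$\|\hat x_t-x_t^*\|\le C\Big(e^{-ct/(MT)}\|x_0-x_0^*\|+MT\Delta+\frac{M\delta}{\gamma_T}+\frac{\sigma\sqrt\ell}{\mu\sqrt T}\Big),$$
*where the term containing $\delta$ may be omitted if $T\ge\kappa$.*

For a long enough horizon, optimizing $T$ gives a steady error of
$$\mathcal E(\Delta,\delta)+(\sigma^2\Delta/\mu^2)^{1/3}$$
up to logarithmic factors. Thus $\mathcal E$ replaces the term $\kappa\Delta$ of tuned SGD [4], and no drift parameter is needed.

The noise term is also necessary. Take $f_t(x)=\frac\mu2(x\mp t\Delta)^2$ with Gaussian noise. After $T$ rounds, the two laws have Kullback–Leibler divergence $O(\mu^2\Delta^2T^3/\sigma^2)$. Le Cam's two-point argument then gives error $T\Delta$ with constant probability for $T\le c(\sigma/\mu\Delta)^{2/3}$.

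## 6 Some implications

**Corollary 4.** *Algorithm 1 satisfies all of the following.*

1. ***Changing regimes.*** *If $\Delta_i\le\Delta$ and $\delta_i\le\delta$ for $t'\le i<t$, then, with $T=\mathcal E(\Delta,\delta)/\Delta$,*
$$\|x_t-x_t^*\|\le C\mathcal E(\Delta,\delta)+Ce^{-c(t-t')/T}\Phi_{t'}.$$
2. ***Uneven drift.*** *For every $K$,*
$$\sum_{t\le K}\|x_t-x_t^*\|^2\le C\kappa\|x_0-x_0^*\|^2+C\,\mathcal E\Big(\big(\textstyle\sum_{t<K}\Delta_t^2\big)^{1/2},\big(\sum_{t<K}\delta_t^2\big)^{1/2}\Big)^2 .$$
3. ***Changing curvature.*** *Suppose the losses share a minimizer $x^*$ and $\|\nabla f_{t+1}(x)-\nabla f_t(x)\|\le\gamma\|x-x^*\|$. Then $\|x_t-x^*\|\le Ce^{-ct/T}\|x_0-x^*\|$, where*
$$T=\min\big\{\kappa,\ \max\{\sqrt\kappa,\ \kappa^{3/4}\sqrt{\gamma/\mu}\}\big\}.$$
4. ***Abrupt changes.*** *Suppose the loss changes only in rounds at least $\tau\in[1,\sqrt\kappa]$ apart. Each change is arbitrary, except that it moves the minimizer by at most $D$. Then $\limsup_t\|x_t-x_t^*\|\le C\kappa D/\tau^2$.*

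*Proof.* Whenever $T=\kappa$, let $\mathcal J$ contain every round. Part 1 is (4) with the balance in (5). Part 2 follows by applying Young's convolution inequality to (4) with $t'=0$ and balancing in the same way. In part 3, $\delta_t(\gamma_T)=0$ if $T<\kappa$. For part 4, take $T=\kappa/\tau$ and let $\mathcal J$ be the set of changes. ∎

Part 3 covers least squares with a fixed regression vector and a drifting feature covariance. The full accelerated rate survives if the covariance changes by $O(\mu/\sqrt\kappa)$ per round in operator norm. Under faster change, the rate never falls below the order of gradient descent.

## 7 Conclusion

With exact gradients, momentum can be tuned to unknown and time-varying drift at the cost of an absolute constant. The method combines an observable certificate for each long step with a tolerance taken from the recent displacement.

We have not optimized the constants. Our guarantees concern distance to the minimizer, and they require $\mu$, $L$ and, in the noisy case, $\sigma$. With noise we lose logarithmic factors and control only the reported estimate. Whether one can control the queried points under noise, or adapt optimally in function value, remains open.

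# Appendix

## A From Stages to Steps

This appendix serves both algorithms. For Algorithm 1, set $\sigma=0$ and $\xi_t=0$. For Algorithm 2, we work on the event that every application of Lemma 1 succeeds. These applications are counted in Appendix D.

**Lemma 1.** *Let $u_t$ be determined before $\xi_t$ is drawn, let $\pi_t\in[0,1]$ be finitely many deterministic weights, and let $\nu>0$. Each of the following holds with probability at least $1-e^{-\ell}$:*
$$\|\xi_t\|^2\le2\sigma^2\ell\ \text{ for a given } t,\qquad\quad \sum_t\pi_t\big(\langle\xi_t,u_t\rangle-\nu\|u_t\|^2\big)\le\frac{\sigma^2\ell}\nu .$$

*Proof.* Both follow from Markov's inequality. For the first, use $\ell\ge1$. For the second, $\pi_t^2\le\pi_t$ shows that the exponential of $\nu/\sigma^2$ times the partial sums is a supermartingale. ∎

**Lemma 2.** *Let $F$ be the loss in the first round of a cycle. Suppose $\|\nabla f_t(x_t)-\nabla F(x_t)\|\le d$ in all rounds of the cycle played so far. Then every completed stage $j\ge1$ satisfies*
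$$Z_j\le10^4\,(d^2+\theta_j\sigma^2\ell)/\lambda_j .$$
*In Algorithm 1, the next point proposed in stage $j$ also satisfies $\|x-z\|\le20S_{j-1}+50d/\lambda_j$.*

*Proof.* We drop the index $j$ where possible. Let $\varphi$ be $F+\frac\lambda2\|\cdot-z\|^2$, shifted to have minimum $0$. It is $\lambda$-strongly convex and $2L$-smooth. Let $p$ be its minimizer, and put
$$s=\|p-z\|,\qquad V=\varphi(y)+\tfrac\lambda2\|v-p\|^2,\qquad \omega=16(d^2+\theta\sigma^2\ell)/\lambda .$$

*One round.* Put $\bar v=(1-\theta)v+\theta x$, $w=r-\nabla\varphi(x)$ and $\eta=1/(4L)=\theta^2/\lambda$. The points $x$ and $\bar v$ lie on the segment $[y,v]$, so all four points are within $\sqrt{2V/\lambda}$ of $p$. From (1),
$$
\begin{aligned}
\varphi(y^+)&\le\varphi(x)-\eta\langle\nabla\varphi(x),r\rangle+\tfrac\eta4\|r\|^2,\\
\tfrac\lambda2\|v^+-p\|^2&\le(1-\theta)\tfrac\lambda2\|v-p\|^2+\theta\tfrac\lambda2\|x-p\|^2-\theta\langle r,\bar v-p\rangle+\tfrac\eta2\|r\|^2 .
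\end{aligned}
$$
Add these, and use convexity between $x$ and $y$ together with
$$\theta(\bar v-p)=(1-\theta)(x-y)+\theta(x-p),\qquad \tfrac34\|r\|^2-\langle\nabla\varphi(x),r\rangle\le\|w\|^2.$$
The result is
$$V^++\theta E\le(1-\theta)V-\theta\langle w,\bar v-p\rangle+\eta\|w\|^2,$$
where $E=\langle\nabla\varphi(x),x-p\rangle-\varphi(x)-\frac\lambda2\|x-p\|^2\ge0$.

The error $w$ is $\xi$ plus a vector of norm at most $d$. Hence $\|w\|^2\le2d^2+4\sigma^2\ell$. We also have $d\|\bar v-p\|\le V/4+2d^2/\lambda$ and $\frac\lambda8\|\bar v-p\|^2\le V/4$. Unroll the recursion and apply Lemma 1 with $\nu=\lambda/8$. After $k$ rounds of the stage,
$$V_k+\theta\sum_{i<k}(1-\theta/2)^{k-1-i}E_i\le(1-\theta/2)^kV_0+\omega .\tag{6}$$

*Warm start.* Monotonicity of $\nabla F$ between $p_{j-1}$ and $p_j$ gives $(4s_{j-1}-s_j)(s_{j-1}-s_j)\le0$. Thus
$$s_{j-1}\le s_j\le4s_{j-1}.$$
We claim that $V_0\le5\lambda s^2+2\omega$ in every stage. Given the claim, for $k\ge18/\theta$ the right side of (6) is at most
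$$W=5e^{-9}\lambda s^2+2\omega .$$

To prove the claim, note that $V_0\le2\varphi(y)$ because $v=y$. In stage 1 this is at most $(L+\lambda)s^2=5\lambda s^2$. For $j\ge2$, the unshifted objective of stage $j$ lies below that of stage $j-1$, and the two differ by $\frac32\lambda_js_j^2$ at $p_j$. Hence $\varphi_j(y)\le W_{j-1}+\frac32\lambda_js_j^2$. Since $W_{j-1}\le20e^{-9}\lambda_js_j^2+\omega_j$, the claim follows by induction.

*The certificate.* Put $\rho^2=2W/\lambda=10e^{-9}s^2+4\omega/\lambda$. Throughout $I$, and at its end, $x$ and $v$ are within $\rho$ of $p$. The weights in (6) are at least $1/2$ on $I$, so $\theta\sum_IE\le\lambda\rho^2$. Smoothness and $x-y=\theta(v-x)$ give
$$\varphi(x)\le2\varphi(y)+2L\|x-y\|^2\le3\lambda\rho^2.$$
Therefore $\theta\sum_I\langle\nabla\varphi(x_t),x_t-p\rangle\le4.5\lambda\rho^2$. Adding the errors $w$, and using Lemma 1 with $\nu=\lambda/4$, we obtain
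$$\theta\sum_I\langle r_t,x_t-p\rangle\le6\lambda\rho^2 .$$

By (1), $\theta r=\lambda(v-v^+)+\lambda\theta(x-v)$. So every partial sum of $\theta r_t$ over $I$ has norm at most $4\lambda\rho$. Since $g=r-\lambda(x-z)$, it follows that $S\le s+5\rho$ and
$$\theta\sum_I\langle g_t,x_t-z\rangle\le6\lambda\rho^2+4\lambda\rho s-\lambda(s^2-2s\rho).$$
Thus
$$Z\le\lambda\big(-\tfrac12s^2+11\rho s+18.5\rho^2\big)\le\lambda\big(-\tfrac14s^2+140\rho^2\big)\le560\,\omega,$$
because $1400e^{-9}<1/4$. This proves the first assertion.

*The proposed point.* Let $\sigma=0$. By (6), $V\le5\lambda s^2+3\omega$ at all times, so $\|x-z\|\le4.2s_j+10d/\lambda_j$. For $j=1$ we have $s_1\le\|\nabla F(z)\|/\lambda_1=4S_0$. For $j\ge2$, the inequality $S_{j-1}\ge s_{j-1}-\rho_{j-1}$ gives
$$s_j\le4s_{j-1}\le4.2S_{j-1}+8.4d/\lambda_j.$$
The second assertion follows. ∎

**Lemma 3.** *Consider a completed stage, and let $u=x_{t'}^*$ for a round $t'$ no earlier than its last round. Let $P$ be the length of the minimizer's path from the start of the cycle to round $t'$. Put $z^+=z-\bar g/(16\lambda)$ and $a=\mu/(64\lambda)$. Then*
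$$\|z^+-u\|^2\le(1-a)\|z-u\|^2+\frac{8a}\mu(Z+Y)+3aP^2+\frac{SP}8-\frac{3S^2}{256},\tag{7}$$
*and consequently*
$$\|z^+-u\|^2+\frac{S^2}{256}\le(1-a)\|z-u\|^2+\frac{8a}\mu(Z+Y)+P^2 .\tag{8}$$
*Here $Y=0$ for exact gradients. Otherwise*
$$Y=\theta\sum_I\big(\langle\xi_t,x_t^*-x_t\rangle-\tfrac\mu4\|x_t-x_t^*\|^2\big).$$

*Proof.* For a one-round stage, let $I$ be that round and let $\theta=1$. We first check that
$$\frac\mu2\,\theta\sum_I\|x_t-x_t^*\|^2-Y\le Z-\frac\lambda2S^2+\theta\sum_I\langle g_t,z-x_t^*\rangle .\tag{9}$$
The quantity $\langle\nabla f_t(x),x-x_t^*\rangle$ is at least $\mu\|x-x_t^*\|^2$, and also at least $\|\nabla f_t(x)\|^2/L$.

- For $j\ge1$, the right side of (9) equals $\theta\sum_I\langle g_t,x_t-x_t^*\rangle$, and the first bound suffices.
- For $j=0$, average the two bounds.
- For $j\le-1$, weight them by $3/4$ and $1/4$, and use $\frac\lambda2S^2\le\|\nabla f_t(z)\|^2/(4L)+Z$.

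The partial sums of $\theta g_t$ have norm at most $\lambda S$. Summation by parts therefore gives $\theta\sum_I\langle g_t,u-x_t^*\rangle\le\lambda SP$. We also have
$$\|z-u\|^2\le3\big(\|x_t-x_t^*\|^2+S^2+P^2\big)\quad\text{for } t\in I.$$
Lower the coefficient $\mu/2$ in (9) to $3\mu/8$ and use $\mu\le\lambda$. This yields
$$\langle\bar g,z-u\rangle\ge\tfrac\mu8\|z-u\|^2+\tfrac\lambda8S^2-\lambda SP-\tfrac{3\mu}8P^2-Z-Y .$$
Expanding $\|z^+-u\|^2$ with $\|\bar g\|\le\lambda S$ proves (7). Then (8) follows from $SP/8\le S^2/128+P^2/2$ and $a\le1/64$. ∎

## B Adaptive Tracking Proofs

Let cycle $k$ of Algorithm 1 start in round $t_k$ with state $(z_k,b_k,R_k)$. Put $u_k=x^*_{t_k}$ and $P_k=\sum_{t_k\le i<t_{k+1}}\Delta_i$. Let $a_k$ be the value of $a$ used in (3). Define
$$U_k=\max\big\{2\|z_k-u_k\|,\ \|z_k-b_k-u_k\|,\ 4R_k\big\},$$
and, for $t_k\le t<t_{k+1}$,
$$\Phi_t=U_k+4\sum_{t_k\le i<t}\Delta_i .$$

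The next lemma shows that no amount of gradient drift can increase this potential.

**Lemma 4.** *We have $U_{k+1}\le(1-a_k/4)U_k+4P_k$, and hence $\Phi_{t+1}\le\Phi_t+4\Delta_t$. Moreover, $\|x_t-x_t^*\|\le241\,\Phi_t$.*

*Proof.* An accepted stage has $8Z/\mu\le R_k^2$. Put $U'=U_k+2P_k$ and $\bar U=(1-a_k/4)U_k+4P_k$. By (8) with $u=u_{k+1}$, both $2\|z_{k+1}-u_{k+1}\|$ and $S/8$ are at most
$$\sqrt{1-3a_k/4}\;U'+2P_k\le\bar U .$$
Next, $z_{k+1}-b_{k+1}=(1-a_k)(z_k-b_k)+a_kz_k$. This point is therefore within $(1-a_k/2)U'\le\bar U$ of $u_{k+1}$. It follows that $\|b_{k+1}\|\le\frac32\bar U$, and (3) gives $4R_{k+1}\le\bar U$.

For the last claim, note that $\|z_k-x_t^*\|\le\Phi_t/2$, which settles stage $0$. In stage $j\ge1$, apply (8) to the accepted stage $j-1$ with $u=x_t^*$. This gives $S_{j-1}\le12\Phi_t$. Every point played in stage $j$ satisfies $\|x_t-z_k\|\le20S_{j-1}+R_k$, and the claim follows. ∎

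It remains to show that $\sum a_k$ grows quickly enough. If cycle $k$ ends with accepted stage $j$, put $n_k=2^j\le\sqrt\kappa$. Then $a_k=n_k^2/(64\kappa)$, and the cycle lasts at most $160n_k$ rounds.

Fix $T$ and $\mathcal J$ as in Theorem 1, and let $H\ge160$ be a constant. A *window* is a shortest sequence of cycles $k,\dots,l-1$, starting from a given $k$, that lasts at least $HT$ rounds. It lasts at most $2HT$ rounds.

**Lemma 5.** *If $H$ is a large enough absolute constant, then every window satisfies*
$$U_l\le e^{-1/8}U_k+(H+4)\sum_{t_k\le i<t_l}e_i .$$

*Proof.* If $\sum e_i\ge U_k/H$ or $\sum_{k\le h<l}a_h\ge1/2$, the claim follows from Lemma 4. Suppose that neither holds. Rescale lengths so that $U_k=1$. We show that the window lasts at most $C\sqrt H\,T$ rounds, with $C$ independent of $H$. This is a contradiction for large $H$.

*Step 1: the tolerance grows with the progress.* Put $A_m=\sum_{k\le h<m}a_h<1/2$. We prove that
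$$R_m\ge A_m/300\qquad(k\le m\le l).\tag{10}$$
We may assume $R_m<1/400$. For $k\le h\le m$, (3) gives $R_h\le2R_m$ and $\|b_h\|\le12R_m$. Since $z_{h+1}-z_h=b_{h+1}-b_h+a_hb_h$, we get
$$\|z_h-z_k\|\le30R_m .$$
The second and third terms in $U_k$ are less than $1$, so $\|z_k-u_k\|=1/2$. The minimizer travels at most $1/H$ in the window. Hence each of $z_k,\dots,z_m$ is at distance between $0.4$ and $0.6$ from every minimizer of the window.

Let $X_h=\|z_k-u_h\|^2-\|z_h-u_h\|^2$. As a function of $u_h$, this is affine with slope at most $60R_m$. For $h<m$, the value of $S$ used in cycle $h$ is at most $32R_{h+1}\le64R_m$. So (7) gives
$$X_{h+1}-X_h\ge a_h\big(0.16-R_h^2-3P_h^2\big)-68R_mP_h\ge\frac{a_h}7-68R_mP_h .$$
Now sum over $h$, using $X_k=0$ and $X_m\le1.2\|z_m-z_k\|\le36R_m$. This gives $A_m\le7\cdot37R_m$, which proves (10).

*Step 2: the window is short.* Put $B_h=\sum_{k\le m<h}n_m^2=64\kappa A_h$, so that $B_l<32\kappa$. We bound $\sum n_h$ over four kinds of cycles.

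(i) *Cycles that accept stage $J$.* Here $n_h>\sqrt\kappa/2$, so $\sum n_h\le2B_l/\sqrt\kappa\le64\sqrt\kappa$.

(ii) *Cycles that contain a round of $\mathcal J$.* There are at most $2HT^2/\kappa+1\le3HT^2/\kappa$ of them. Cauchy–Schwarz gives $\sum n_h\le\sqrt{96H}\,T$.

(iii) *Cycles with $n_h^2>B_h$.* Each more than doubles $B$, and $n_h\le\sqrt{B_{h+1}}$. A geometric sum gives $\sum n_h\le20\sqrt\kappa$.

(iv) *All other cycles.* Each of these rejects a stage with $\lambda=L/(4n_h^2)\ge\mu$. Let $d_h$ be the largest value of $\|\nabla f_t(x_t)-\nabla f_{t_h}(x_t)\|$ in the cycle. By Lemma 2, neither cause of rejection can occur if $d_h\le R_h\sqrt{\mu\lambda}/300$. Together with (10), this gives
$$d_h\ge\frac{c\,\mu B_h}{\sqrt\kappa\,n_h}.$$
By Lemma 4, all points played in the window are within $C$ of all its minimizers. So $d_h$ is at most the sum of $\delta_i(\gamma_T)+C\gamma_T$ over the cycle, and $\sum d_h\le CHT\gamma_T$. Therefore
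$$\sum\frac{B_h}{n_h}\le\frac{CHT^3}\kappa .$$
These cycles also satisfy $B_{h+1}\le2B_h$, so
$$\sum\frac{n_h^2}{\sqrt{B_h}}\le(1+\sqrt2)\sum\big(\sqrt{B_{h+1}}-\sqrt{B_h}\big)\le14\sqrt\kappa .$$
Hölder's inequality now gives
$$\sum n_h\le\Big(\sum\frac{B_h}{n_h}\Big)^{1/3}\Big(\sum\frac{n_h^2}{\sqrt{B_h}}\Big)^{2/3}\le CH^{1/3}T .$$

Since $\sqrt\kappa\le T$, the window lasts at most $160\sum n_h\le C\sqrt H\,T$ rounds. ∎

**Proof of Theorem 1.** The bound $\|x_t-x_t^*\|\le C\Phi_t$ is part of Lemma 4. For (4), begin at the first cycle that starts at or after $t'$, and take as many consecutive windows as fit before $t$. The pieces left over at the two ends last $O(T)$ rounds, and on them $\Phi_{i+1}\le\Phi_i+4e_i$. Each window lasts at most $2HT$ rounds and satisfies Lemma 5. Composing these inequalities gives (4). ∎

## C Lower Bound Proof

Normalize $\mu=1$. If $\kappa<2^{22}$, move the minimizer of $x^2/2$ by $\pm\Delta$ in one round. This forces error $\Delta\ge c\,\mathcal E$.

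Otherwise, put $m_0=\min\{(\delta/\Delta)^{2/3},\kappa/2^{22}\}\ge1$ and
$$m=4\lfloor m_0\rfloor,\qquad \tau=\Big\lfloor\sqrt{\kappa/(2^{20}m)}\Big\rfloor\ge1,\qquad N=4\tau,\qquad \Lambda=3600m,\qquad K=\frac{m\tau}2 .$$
Then $K\Delta\ge c\,\mathcal E(\Delta,\delta)$.

Let $y$ consist of $m$ blocks $y_i=(y_{i,0},\dots,y_{i,N})$, and let $\Pi_i$ project onto block $i$. Define
$$Q(y_i)=\Big(\frac{y_{i,0}}{\sqrt N}-y_{i,1}\Big)^2+\sum_{j=2}^N(y_{i,j-1}-y_{i,j})^2,\qquad h(y)=\|y\|^2+\frac{3\Lambda N^2}2\sum_iQ(y_i).$$
We have $Q(y_i)\le4\|y_i\|^2$. Telescoping gives $|y_{i,j}|\le|y_{i,0}|/\sqrt N+\sqrt{NQ(y_i)}$ for $j\ge1$, and so
$$\|y_i\|^2\le3\big(y_{i,0}^2+N^2Q(y_i)\big).\tag{11}$$
Let every block of $y^*$ equal $(1,N^{-1/2},\dots,N^{-1/2})$. Then $\|y^*\|^2=2m$ and $\nabla h(y^*)=2y^*$.

The next lemma moves the minimizer of $h$ to $y^*$ while revealing only one coordinate.

**Lemma 6.** *For each block $i$ there is a function $\psi_i$ with the following properties.*

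1. *The function $h+\psi_i$ is $1$-strongly convex and $\kappa$-smooth, with minimizer $y^*$.*
2. *We have $\|\nabla\psi_i\|\le4\Lambda$, and $s\mapsto s\nabla\psi_i(y/s)$ is $6\Lambda$-Lipschitz on $s>0$ for each $y$.*
3. *If the last $N/2$ coordinates of $y_i$ vanish, then $\nabla\psi_i(y)$ is supported on coordinate $(i,0)$.*

*Proof.* Let $\operatorname{hub}(u)=u^2/2$ for $|u|\le1$ and $|u|-1/2$ otherwise. Put
$$G=I+\Lambda\Pi_i,\qquad \rho=\sqrt\Lambda/2,\qquad \zeta=G^{1/2}(y-y^*)/\rho,\qquad v=-2G^{-1/2}y^*.$$
Then $\|v\|\le\rho/10$. Define
$$\chi(y)=\rho\,\langle v,\zeta\rangle\,(1-\|\zeta\|^2)_+^3,\qquad \psi_i(y)=3\Lambda\operatorname{hub}(y_{i,0}-1)+\chi(y).$$

Write $\beta=\|\zeta\|^2\le1$. As a function of $\zeta$, the expression $\langle v,\zeta\rangle(1-\beta)^3$ has gradient of norm at most $2\|v\|$. Its Hessian has norm at most
$$\|v\|\sqrt\beta\,(1-\beta)\big(18(1-\beta)+24\beta\big)\le10\|v\|.$$
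Hence $\|\nabla\chi\|\le\Lambda/9$ and $-G\preceq\nabla^2\chi\preceq G$. Also $\nabla\chi(y^*)=-2y^*$.

The support of $\chi$ lies in $\{\|y_i-y_i^*\|\le1/2\}$. A point as in property 3 has $\|y_i-y_i^*\|^2\ge1/2$, so property 3 holds.

Near the support of $\chi$ the Huber term is quadratic. By (11), its Hessian plus that of $h$ is at least $I+G$ there. Away from the support, $h+\psi_i$ is locally $2$-strongly convex. So $h+\psi_i$ is $1$-strongly convex everywhere. Its gradient vanishes at $y^*$, and its smoothness constant is at most $17\Lambda N^2\le2^{20}m\tau^2\le\kappa$. This proves property 1.

The gradient bound in property 2 is immediate. Next, $s\operatorname{hub}'(u/s-1)$ is the median of $-s$, $u-s$ and $s$, so it is $1$-Lipschitz in $s$. Finally, the derivative of $s\nabla\chi(y/s)$ is $\nabla\chi(y')-\nabla^2\chi(y')y'$ with $y'=y/s$. It vanishes outside the support, and on the support its norm is at most
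$$\Lambda/9+\sqrt{1+\Lambda}\,\big(\rho+\sqrt{2m+2\Lambda}\big)\le3\Lambda .\qquad∎$$

**Proof of Theorem 2.** For $0\le t\le K$, put
$$\Delta'=2^{-17}\Delta,\qquad s_t=\frac{t\Delta'}{\sqrt{2m}},\qquad w_i(t)=\big(1-|t/\tau-i+1|\big)_+ .$$
The weights $w_i(t)$ sum to one. Let $h_0=h$, and for $1\le t\le K$ let
$$h_t(y)=h(y)+\sum_iw_i(t)\,s_t^2\,\psi_i(y/s_t).$$
Keep $h_t$ fixed after round $K$.

Each $h_t$ is an average of $1$-strongly convex, $\kappa$-smooth functions with the common minimizer $s_ty^*$. The minimizer drift is at most $\Delta'$. By property 2, the gradient drift is at most
$$\frac2\tau\cdot4\Lambda s_K+\frac{6\Lambda\Delta'}{\sqrt{2m}}\le2^{14}m^{3/2}\Delta'\le\delta .$$

Let $t_i$ be the first round with $w_i>0$. Let $\mathcal Z_t$ consist of the first $(t-t_i)_+$ coordinates of each block $i$. A weight is positive for fewer than $2\tau$ rounds, and during those rounds $\mathcal Z_t$ omits the last $N/2$ coordinates of its block. The form $Q$ is tridiagonal. So property 3 shows that if $y$ is supported on $\mathcal Z_t$, then $\nabla h_t(y)$ is supported on $\mathcal Z_{t+1}$.

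In dimension $n=m(N+1)+2K+2$, take
$$f_t(x)=h_t(O^\top x)+\|x\|^2-\|O^\top x\|^2,$$
where $O$ has orthonormal columns. These losses satisfy the same curvature and drift bounds as $h_t$.

We choose $O$ by simulating the algorithm. After it produces $x_t$, choose the columns indexed by $\mathcal Z_{t+1}\setminus\mathcal Z_t$ orthogonal to all earlier columns and to all queries and estimates so far. After round $K$, choose the remaining columns in the same way. Then $O^\top x_t$ is supported on $\mathcal Z_t$. Hence $\nabla f_t(x_t)$ depends only on columns already chosen, and the simulation agrees with the final $O$.

At least $m/2-1\ge m/4$ blocks are disjoint from $\mathcal Z_K$. The query and the estimate in round $K$ have no component in these blocks. Their error is therefore at least
$$s_K\sqrt{m/2}=K\Delta'/2\ge c\,\mathcal E(\Delta,\delta).\qquad∎$$

## D Stochastic Tracking Proof

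**Proof of Theorem 3.** The schedule of Algorithm 2 is deterministic. We apply Lemma 1 at most $K$ times for each of four purposes: to bound $\|\xi_t\|$, to obtain (6), to bound the certificate in Lemma 2, and to bound the sums of $Y$ below. All applications succeed with probability at least $1-4Ke^{-\ell}=1-q$.

Fix a run $j$. Its cycle uses $n_j$ of its own rounds, where $n_j\le76\cdot2^j$ for $j\ge1$ and $n_j=1$ otherwise. In both cases $n_j/a\le CT_j$. The minimizer travels at most $P=n_jM\Delta$ per cycle.

Let $D_k$ be the distance from the anchor to the minimizer at the start of cycle $k$. By (8) and Young's inequality,
$$D_{k+1}^2\le(1-a/2)D_k^2+\frac{2P^2}a+\frac{8a}\mu\big(Z^{(k)}+Y^{(k)}\big).$$
Lemma 1 with $\nu=\mu/4$ gives
$$\sum_{h<k}(1-a/2)^{k-1-h}Y^{(h)}\le4\theta_j\sigma^2\ell/\mu.$$
Unrolling the recursion, we find that in round $t$,
$$\|z^{(j)}-x_t^*\|\le\varepsilon_j+\beta_j,\qquad \beta_j=C\big(e^{-ct/(MT_j)}\|x_0-x_0^*\|+MT_j\Delta\big).\tag{12}$$
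The quantity $\beta_j$ is unknown, but it is increasing in $T_j$.

For $j\ge1$, Lemma 2 with $d=n_jM\delta$ gives
$$\varepsilon_j\le C\Big(\frac{M\delta}{\gamma_{T_j}}+\frac{\sigma\sqrt\ell}{\mu\sqrt{T_j}}\Big).\tag{13}$$
For $j\le-1$, the definition of $Z_j$ gives (13) without its first term.

By (12), $G_j\le2\beta_j$ for every $j$. Let $i$ be the selected run. Then $\varepsilon_i+G_i\le\varepsilon_j+2\beta_j$ for every $j$.

- If $T_i\le T_j$, the error is at most $\varepsilon_i+\beta_i\le\varepsilon_j+3\beta_j$.
- If $T_i>T_j$, then $\|z^{(i)}-z^{(j)}\|\le\varepsilon_j+\varepsilon_i+G_i\le2\varepsilon_j+2\beta_j$.

In both cases,
$$\|\hat x_t-x_t^*\|\le3(\varepsilon_j+\beta_j).$$
Every $T\in[\sqrt\kappa,\kappa K]$ has a run with $T\le T_j\le8T$, and this run has $j\le-1$ whenever $T\ge\kappa$. Substituting (12) and (13) completes the proof. ∎
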